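# Polynomial Approximations for Continuous Linear Programs over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial decision rules give computable primal and dual bounds for continuous linear programs. We ask how their degree $\theta$ must grow with the planning horizon $T$. We study bottleneck problems with constant nonnegative data and a von Neumann growth rate $\lambda$, a class that contains irreducible dynamic Leontief models. The dual bound is finite if and only if $\lambda T$ is less than the largest zero of a Laguerre polynomial that depends only on $\theta$. Under a further nondegeneracy condition, the primal bound undergoes a sharp transition at $\theta=\lambda T/2$. In a window of width $T^{1/3}$, the fraction of the optimal value that it attains converges to a constant times the largest eigenvalue of the Airy kernel. Both bounds then reach plateaus. The relative gap tends to zero if and only if $(\theta-\lambda T/2)/T^{1/2}\to\infty$, unless both plateaus are exact, in which case the exponent is $1/3$. No choice of breakpoints asymptotically reduces the number of coefficients needed, and time discretization needs at least of the order of $T^2$ of them.

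**Key words.** Continuous linear programming, polynomial decision rules, turnpike theory, Airy kernel

## 1 Introduction

We study Bellman's bottleneck problem [3] on a horizon $T$,

$$
\mathrm{CLP}(T):\qquad \text{maximize } \int_0^T c^\top x(t)\,dt\quad\text{subject to}\quad Bx(t)\le a+\int_0^t Kx(r)\,dr,\quad x(t)\ge0\quad\text{a.e.}
$$

The activities $x(t)$ tie up stocks $Bx(t)$ and produce goods at rate $Kx(t)$. Under the assumptions below, the optimal value $V(T)$ grows like $e^{\lambda T}$.

The classical numerical method for such problems is time discretization [5]. Bampou and Kuhn [2] instead restrict the primal and dual policies to polynomials of degree $\theta$. This gives bounds $V_\theta(T)\le V(T)\le V^*_\theta(T)$, each the value of a semidefinite program. They prove convergence as $\theta\to\infty$ under Slater-type conditions and test the method on a Leontief model. Ahmadi and El Khadir [1] extend the approach to time-varying semidefinite programs, and Korda, Henrion and Jones [9] obtain rates for a related hierarchy in optimal control.

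These results keep the problem fixed. A planner also chooses the horizon, and no polynomial can follow exponential growth indefinitely. How long a horizon can a given degree cover? To our knowledge this question has not been studied.

**Example 1.1.** *Let $B=K=a=c=1$, so that $x(t)=e^t$ is optimal. Its Taylor polynomials are feasible, but they need degree about $T$ to attain a fixed fraction of $V(T)$. We will see that degree $T/2$ suffices, and that this is sharp to first order. For $\theta=0,1,2,3$, the dual bound is finite exactly when $T$ is less than $1$, $2$, $2+\sqrt2$, $3+\sqrt3$, respectively.*

Our contributions are the following. Condition (A1), stated in Section 2, asks for a von Neumann equilibrium. Condition (A2) asks that it be nondegenerate and nonresonant.

- Under (A1), we find the exact horizon at which the dual bound becomes infinite. We also find the exact exponential rate at which $V_\theta/V$ decays when $\theta/(\lambda T)$ has a limit in $(0,1/2)$.

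- Under (A1) and (A2), we obtain the limits in the table below as $T\to\infty$. Here $D=\theta-\lambda T/2$, and $\Lambda(s)$ is the largest eigenvalue of the Airy kernel on $L^2(s,\infty)$. The model enters only through $\lambda$ and two constants $\kappa\le1\le\kappa^*$. We deduce a necessary and sufficient condition for the relative gap to vanish.

- Under (A1), every feasible piecewise polynomial dual policy has more than $\lambda T/2$ coefficients per component. Primal pieces of a fixed degree $\theta$ must number at least of the order of $T^{1+1/(\theta+1)}$ to attain a fixed fraction of $V(T)$.

| Regime | Limit of $V_\theta/V$ | Limit of $V_\theta^*/V$ |
|---|---|---|
| $D/T^{1/3}\to-\infty$ | $0$ | $\infty$ |
| $-2D/(4\lambda T)^{1/3}\to s\in\mathbb R$ | $\kappa\Lambda(s)$ | not determined here |
| $T^{1/3}\ll D\ll T^{1/2}$ | $\kappa$ | $\kappa^*$ |
| $D\gg T^{1/2}$ | $1$ | $1$ |

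The plateaus have a simple cause. Just above the critical degree, a polynomial policy can reach the path of balanced growth and follow it. It cannot leave that path shortly before time $T$, as an optimal policy may need to do. This last maneuver costs of the order of $T^{1/2}$ further degrees.

Several ingredients are classical. The factor $1/2$ is familiar from scalar approximation theory: see Borwein [4] on the size of the set where a polynomial satisfies $Z'/Z\ge1$, and Saff and Totik [11] on weighted polynomials. Extremal zeros of orthogonal polynomials were used to analyze sums-of-squares bounds by de Klerk and Laurent [6]. The Airy limit of the Laguerre kernel comes from random matrix theory [7, 8, 13, 16]. Our turnpike lemma adapts the value-loss method of Radner [10]; see Tsukui [14] for discrete-time Leontief systems. What we add is the link between these subjects and the resulting laws for multisector programs.

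Section 2 states the assumptions. Section 3 solves the underlying scalar problems, and Section 4 proves the limit theorem. Section 5 treats breakpoints, and Section 6 gives examples.

**Notation.** Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. Degrees are upper bounds. The letter $C$ denotes positive constants that do not depend on $T$. Limits as $T\to\infty$ may be taken along any sequence.

## 2 Formal Problem Statement

Let $B,K\in\mathbb R^{m\times n}$, and let policies be essentially bounded on bounded intervals. Written in reversed time, the dual problem is

$$
\mathrm{CLP}^*(T):\qquad \text{minimize } \int_0^T a^\top y(t)\,dt\quad\text{subject to}\quad B^\top y(t)\ge c+\int_0^t K^\top y(r)\,dr,\quad y(t)\ge0\quad\text{a.e.}
$$

We write $V_\theta(T)$ and $V_\theta^*(T)$ for the optimal values over polynomial policies of degree $\theta$, with $V^*_\theta(T)=\infty$ if no such dual policy is feasible. The first condition is assumed throughout.

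**(A1)** $B,K\ge0$ and $a,c>0$. There are $\lambda>0$ and $u,p\ge0$ with
$$\lambda Bu\le Ku,\qquad \lambda B^\top p\ge K^\top p,\qquad Ku>0,\qquad B^\top p>0 .$$

Thus $e^{\lambda t}u$ is a balanced growth path, and $p$ is a supporting price vector. Let $\mathcal I$ and $\mathcal J$ be the supports of $p$ and $u$. Since (A1) implies $\lambda p^\top Bu=p^\top Ku>0$, the first inequality is tight on $\mathcal I$ and the second is tight on $\mathcal J$. Section 4 also uses the following condition.

**(A2)** These inequalities are strict outside $\mathcal I$ and $\mathcal J$, respectively, and $|\mathcal I|=|\mathcal J|$. The polynomial $\Delta(\zeta)=\det(\zeta B_{\mathcal{IJ}}-K_{\mathcal{IJ}})$ has a simple zero at $\lambda$ and no other zero with real part $\lambda$.

**Remark 2.1.** *Let $a,c>0$. Both conditions hold for almost all positive matrices $B,K$. Choose $\lambda$ so that the matrix game $K-\lambda B$ has value zero, and take strictly complementary optimal strategies. If $|\mathcal I|\ne|\mathcal J|$, two minors of $\zeta B-K$ that differ in one row or column vanish at $\lambda$. Otherwise (A2) can fail only if a minor has a multiple zero or three zeros in arithmetic progression. Each of these events lies in a proper algebraic set.*

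Replacing $(t,x,y,B)$ by $(\lambda t,x/\lambda,y/\lambda,\lambda B)$ preserves degrees and optimal values. **From now on $\lambda=1$ and $p^\top Ku=1$.** For general $\lambda$, read $\lambda T$ for $T$.

To a primal policy we attach its stock, slack, discounted total and level:

$$z=a+\int_0^tKx,\qquad Sx=z-Bx,\qquad \eta=e^{-t}\int_0^tx,\qquad g=e^{-t}p^\top z .$$

For a dual policy we put $z=c+\int_0^tK^\top y$, $S^*y=B^\top y-z$, $\eta=e^{-t}\int_0^ty$ and $g=e^{-t}u^\top z$. Feasible policies satisfy, respectively,

$$-e^tg'=p^\top Sx+(B^\top p-K^\top p)^\top x\ge0,\qquad e^tg'=u^\top S^*y+(Ku-Bu)^\top y\ge0. \tag{2.1}$$

By Fubini's theorem,

$$\int_0^Ta^\top y-\int_0^Tc^\top x=\int_0^T\Big[y(T-t)^\top Sx(t)+x(t)^\top S^*y(T-t)\Big]dt. \tag{2.2}$$

The data are nonnegative, and $x\ge0$, $Bx\le0$ force $x=0$. Hence both problems are solvable and have the same value $V(T)$; see Tyndall [15] or [2, Theorem 3.6].

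**Lemma 2.2.**

*(i) Feasible primal policies satisfy $|x(t)|\le Ce^tg(t)\le Ce^t$.*

*(ii) Let $\varepsilon_0>0$ with $\varepsilon_0Ku\le a$. If $Z(0)=1$, $Z\ge0$ and $Z'\le Z$ on $[0,T]$, then $\varepsilon_0Zu$ is feasible. Moreover, $e^T/C\le V(T)\le Ce^T$ for $T\ge1$.*

*(iii) If $y$ is dual feasible with cost $O(e^T)$, then $|\eta|\le C$, and there is a dual feasible $\tilde y\le y$ with $|\tilde y(t)|\le Ce^t$.*

*Proof.* Part (i) follows from $(B^\top p)^\top x\le e^tg$ and (2.1). For (ii), note that $\int_0^tZ\ge Z(t)-1$, so the slack is at least $a-\varepsilon_0Ku+\varepsilon_0(Ku-Bu)Z\ge0$. Taking $Z=e^t$ and using (i) gives the bounds on $V$.

In (iii) we have $g(t)\le g(T)\le C$. Since $Ku>0$, this gives $|\eta|\le C$ and $z\le Ce^t\mathbf 1$. Truncate each $y_i$ at $C'e^t$, where $C'B_{ij}\ge C$ whenever $B_{ij}>0$. Each component of $B^\top y$ either is unchanged or remains at least $Ce^t$, while the stock can only decrease. □

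## 3 Polynomial Decision Rules

For a polynomial policy, $Z=e^tg$ is a scalar polynomial. By (2.1), it satisfies $Z'\le Z$ in the primal and $Z'\ge Z$ in the dual. The map $Z\mapsto q=Z-Z'$ is a bijection on polynomials of degree $N$, with inverse given by

$$e^{-t}Z(t)=\int_t^\infty q(r)e^{-r}dr. \tag{3.1}$$

Write $N=2\nu-2+\delta$ with $\delta\in\{0,1\}$. By the Markov–Lukács theorem [12, Theorem 1.21.1], a polynomial of degree $N$ is nonnegative on $[0,h]$ if and only if it has the form

$$t^\delta R(t)^2+(h-t)\,t^{1-\delta}\tilde R(t)^2,\qquad \deg R\le\nu-1,\quad \deg\tilde R\le\nu-2+\delta. \tag{3.2}$$

### 3.1 The Primal Bound

Define

$$\mu_N(h)=\max_{R\ne0,\ \deg R<\nu}\ \frac{\int_h^\infty R^2t^\delta e^{-t}dt}{\int_0^\infty R^2t^\delta e^{-t}dt}\in(0,1).$$

**Lemma 3.1.** *If $Z$ has degree $N$ and $Z'\le Z$ on $[0,h]$, then $e^{-h}Z(h)\le\mu_N(h)Z(0)$. Equality holds for some such $Z$ with $Z(0)=1$ and $Z>0$ on $[0,h]$.*

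*Proof.* Put $\mu=\mu_N(h)$. By (3.1), the inequality reads $(1-\mu)\int_h^\infty qe^{-t}\le\mu\int_0^hqe^{-t}$. It holds for the first summand of (3.2) by the definition of $\mu$. It holds for the second because the left side is then nonpositive and the right side nonnegative. Equality holds for $q=t^\delta R^2$ with a maximizing $R$. □

In particular, $\mu_N(h)$ is nondecreasing in $N$. Let $\Lambda(s)$ be the norm on $L^2(s,\infty)$ of the operator with the Airy kernel

$$\frac{\mathrm{Ai}(x)\mathrm{Ai}'(y)-\mathrm{Ai}'(x)\mathrm{Ai}(y)}{x-y}.$$

On $L^2(\mathbb R)$ this operator is a nonzero orthogonal projection, so $\Lambda(-\infty)=1$. Its Fredholm determinant on $L^2(s,\infty)$ is the Tracy–Widom distribution function $F(s)>0$ [13]. Hence $0<\Lambda(s)\le1-F(s)<1$ for real $s$, and $\Lambda(+\infty)=0$.

**Proposition 3.2.** *If $h\to\infty$ and $(h-2N)/(4h)^{1/3}\to s\in[-\infty,\infty]$, then $\mu_N(h)\to\Lambda(s)$.*

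*Proof.* By monotonicity in $N$ we may assume that $s$ is finite. We may also fix $\delta$. Let $\Pi$ be the orthogonal projection of $L^2(0,\infty)$ onto the functions $Rt^{\delta/2}e^{-t/2}$ with $\deg R<\nu$. Then

$$\mu_N(h)=\|1_{(h,\infty)}\Pi\|^2=\|1_{(h,\infty)}\Pi1_{(h,\infty)}\|.$$

Change variables by $t=4\nu+2^{4/3}\nu^{1/3}x$, so that $h$ corresponds to some $s_\nu\to s$. In these variables, the kernel of $\Pi$ converges to the Airy kernel uniformly on compact sets [16, Theorem 2.8(b)]. Its Fredholm determinant on $L^2(s',\infty)$ converges to $F(s')$ for each real $s'$ [8, Theorem 1.6].

By the first fact, $\|1_{(s_\nu,s')}\Pi\|^2$ converges to the norm of the Airy kernel on $L^2(s,s')$. By the second, $\limsup\|1_{(s',\infty)}\Pi\|^2\le1-F(s')$, because the determinant is at most one minus the largest eigenvalue. Apply the triangle inequality and let $s'\to\infty$. □

The next estimate is a weighted Bernstein–Walsh inequality; compare [11].

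**Lemma 3.3.** *Let $Q$ have degree $N$ and satisfy $|Q(t)|\le e^t$ on $[0,h]$. For $t=h\cosh^2(v/2)$ with $\operatorname{Re}v\ge0$,*

$$|e^{-t}Q(t)|\le\exp\operatorname{Re}\big(Nv-\tfrac h2\sinh v\big).$$

*Proof.* As a function of $e^v$, the product $Q(t)\exp(-Nv-\frac h2-\frac h2e^{-v})$ is holomorphic outside the unit disc, including at infinity. On the unit circle its modulus is $|Q(t)|e^{-t}\le1$. Apply the maximum principle and use $t=\frac h2(1+\cosh v)$. □

**Theorem 3.4** (Subcritical Degrees)**.** *If (A1) holds, $T\to\infty$ and $\theta/T\to\rho\in(0,1/2)$, then*

$$\frac1T\log\frac{V_\theta(T)}{V(T)}\to-\int_{2\rho}^1\sqrt{1-2\rho/r}\;dr .$$

*Proof.* The integral equals $\rho(\sinh v-v)$, where $v>0$ solves $2\rho\cosh^2(v/2)=1$.

For a feasible policy of degree $\theta$, the polynomial $Z=p^\top z$ has degree $N=\theta+1$. On $[0,T]$ it is nondecreasing and lies between $0$ and $Ce^t$. By Lemma 2.2(i), the objective is at most $CTZ(T)$. Lemma 3.3 with $h=2N$ now gives the upper bound.

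Conversely, Lemmas 3.1 and 2.2(ii) give $V_\theta(T)\ge\mu_\theta(T)e^T/C$. In the definition of $\mu_\theta(T)$, take $R=L_j^{(\delta)}$ with $j=\lfloor\theta/2\rfloor$, and integrate the numerator only over $[T,T+1]$. The Plancherel–Rotach formula [12, Theorem 8.22.8(b)] gives

$$e^{-t}L_j^{(\delta)}(t)^2=\exp\big(-2j(\sinh v'-v')+O(\log j)\big),\qquad t=(4j+2\delta+2)\cosh^2(v'/2),$$

uniformly for $v'$ in compact subsets of $(0,\infty)$. The denominator is at most $j+1$, and the lower bound follows. □

### 3.2 The Dual Bound

Let $\ell_\theta$ be the largest zero of the Laguerre polynomial of degree $\lfloor\theta/2\rfloor+1$ and parameter $\theta\bmod2$.

**Theorem 3.5** (Dual Feasibility)**.** *If (A1) holds, then $V_\theta^*(T)<\infty$ if and only if $T<\ell_\theta$. Moreover, $\ell_\theta<2(\theta+1)$.*

*Proof.* A feasible dual policy of degree $\theta$ gives a polynomial $Z=u^\top z$ of degree $N=\theta+1$ with $Z(0)>0$ and $Z'\ge Z$ on $[0,T]$. Conversely, given such a $Z$, scale it so that $Z(0)B^\top p\ge c$. Then $y=Z'p$ is nonnegative, and it is feasible because

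$$c+(Z-Z(0))K^\top p\le ZB^\top p\le B^\top y .$$

By (3.1), such a $Z$ exists if and only if some polynomial of the form (3.2), with $h=T$, has a negative integral against $e^{-t}$ on $(0,\infty)$. The first summand has a nonnegative integral. Writing $\delta'=\theta\bmod2$, the condition is therefore

$$\int_0^\infty(t-T)\tilde R^2t^{\delta'}e^{-t}dt>0\quad\text{for some }\tilde R\text{ of degree }\lfloor\theta/2\rfloor .$$

This says that $T$ is less than the largest eigenvalue of the Laguerre Jacobi matrix of order $\lfloor\theta/2\rfloor+1$. That eigenvalue is $\ell_\theta$.

Row $j$ of the matrix, counted from zero, has sum at most

$$2j+\delta'+1+\sqrt{j(j+\delta')}+\sqrt{(j+1)(j+1+\delta')}\le4j+2\delta'+2\le2\theta+2 .$$

The last inequality is strict except in the final row, where one term is absent. Hence $\ell_\theta<2\theta+2$. □

Slightly above this threshold, dual polynomials follow $e^t$ with vanishing relative error.

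**Lemma 3.6.** *If $T\to\infty$ and $(2N-T)/T^{1/3}\to\infty$, there are polynomials $Z$ of degree $N$ with $Z(0)=1$, $Z'\ge Z$ on $[0,T]$ and $e^{-T}Z(T)\to1$.*

*Proof.* We may assume $N\le T$. Put $j=\lfloor(N-1)/2\rfloor$ and $b=4j-T$, so that $b/j^{1/3}\to\infty$. The orthonormal functions $f_i=(-1)^iL_ie^{-t/2}$ satisfy

$$tf_i=(i+1)f_{i+1}+(2i+1)f_i+if_{i-1}.$$

Fix a smooth $\chi\neq0$ supported in $(0,1)$. Put $\chi_i=\chi((j-i)/j^{1/3})$ and $f=\sum_i\chi_if_i$. The coefficients of $(t-4j)f$ equal

$$j(\chi_{i-1}-2\chi_i+\chi_{i+1})+O(j^{1/3})=O(j^{1/3}),$$

and only $O(j^{1/3})$ of them are nonzero. Also $\|f\|_2^2\ge j^{1/3}/C$. After normalizing $\|f\|_2=1$, we thus have $\int(t-4j)^2f^2\le Cj^{2/3}$.

Define $W$ by $e^{-t}W(t)=\int_t^\infty(r-T)f(r)^2dr$. This is a polynomial of degree $2j+1\le N$ with $W'\ge W$ on $[0,T]$. We have $W(0)\ge b-Cj^{1/3}$ and

$$e^{-T}W(T)-W(0)=\int_0^T(T-r)f^2dr\le\frac1b\int(4j-r)^2f^2dr\le Cj^{2/3}/b .$$

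Take $Z=W/W(0)$. □

## 4 Convergence

In this section (A1) and (A2) hold. Dual statements are obtained from primal ones by replacing $(B,K,a,c,u,p,\mathcal I,\mathcal J)$ with $(B^\top,K^\top,c,a,p,u,\mathcal J,\mathcal I)$ and reversing the constraint.

### 4.1 Entrances and Exits

**Definition 4.1.** *An entrance is a feasible policy on $[0,\infty)$ for which $e^{-t}x(t)$ is bounded. Its level is $g(\infty)$. An exit is a policy $x\ge0$ on $(-\infty,0]$ that equals $e^tu$ near $-\infty$ and satisfies $Bx(t)\le\int_{-\infty}^tKx$. Its value is $\int_{-\infty}^0c^\top x$.*

*Let $\alpha$ be the supremum of the levels of entrances, and $\beta$ the supremum of the values of exits. Let $\alpha^*$ and $\beta^*$ be the corresponding infima for dual entrances and exits. Put*

$$\kappa=c^\top u/\beta,\qquad\kappa^*=a^\top p/\beta^*.$$

Small multiples of $e^tu$ are entrances, and large multiples of $e^tp$ are dual entrances. Together with the monotonicity in (2.1), this shows that all these constants are positive and finite. Balanced growth is itself an exit, so $\kappa\le1\le\kappa^*$.

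Since $e^{-t}x=\eta+\eta'$, the following equations say that both terms in (2.1) vanish when the initial stock is neglected:

$$(\eta+\eta')_j=0\quad(j\notin\mathcal J),\qquad \big(K\eta-B(\eta+\eta')\big)_i=0\quad(i\in\mathcal I). \tag{4.1}$$

**Lemma 4.2.** *Let $\eta$ solve (4.1) on $\mathbb R$ in the sense of distributions. Suppose that $\eta$ is bounded, or that it is entire of order less than one and bounded on $(-\infty,0]$. Then $\eta$ is a constant multiple of $u$. The dual statement also holds.*

*Proof.* For $j\notin\mathcal J$, the component $\eta_j$ is a multiple of $e^{-t}$ and hence zero. Applying the adjugate matrix to the remaining equations gives $\Delta(1+d/dt)\eta_{\mathcal J}=0$. So $\eta$ is an exponential polynomial.

If $\eta$ is bounded, only imaginary exponents occur, and (A2) makes $\eta$ constant. If it has order less than one, it is a polynomial bounded on a half-line, and again constant. Finally, $\eta_{\mathcal J}$ lies in the kernel of $B_{\mathcal{IJ}}-K_{\mathcal{IJ}}$. This kernel is spanned by $u_{\mathcal J}$, because $1$ is a simple zero of $\Delta$. □

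**Lemma 4.3** (Turnpike)**.** *An entrance of level $\gamma$ satisfies $\eta(t)\to\gamma u$ as $t\to\infty$. If $\gamma>0$, none of the functions $x_j$ $(j\in\mathcal J)$ and $(Sx)_i$ $(i\notin\mathcal I)$ vanishes almost everywhere. The dual statement also holds.*

*Proof.* The function $\eta$ is bounded and Lipschitz, and $g'$ is integrable. By (2.1) and (A2), the functions $e^{-t}x_j$ $(j\notin\mathcal J)$ and $e^{-t}(Sx)_i$ $(i\in\mathcal I)$ are integrable. Hence every locally uniform limit of translates $\eta(t_k+\cdot)$ with $t_k\to\infty$ is a bounded solution of (4.1). By Lemma 4.2 and $p^\top Ku=1$, it equals $\gamma u$.

The integrals of $e^{-t}x$ and $e^{-t}Sx$ over $[t,t+1]$ therefore tend to $\gamma u$ and $\gamma(Ku-Bu)$. This gives the second assertion. The dual proof is identical. □

**Lemma 4.4.** *The constants in Definition 4.1 do not change if all policies must be continuous and all entrances must eventually equal a multiple of $e^tu$ (of $e^tp$ in the dual).*

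*Proof.* Take an entrance of level $\gamma>\varepsilon>0$. By Lemma 4.3, $z(t_1)\ge(\gamma-\varepsilon)e^{t_1}Ku$ for large $t_1$. So we may continue with $(\gamma-\varepsilon)e^tu$ after $t_1$. In the dual, $z(t_1)\le(\gamma+\varepsilon)e^{t_1}B^\top p$ for large $t_1$, and we may continue with $(\gamma+\varepsilon)e^tp$.

For continuity, average over time shifts of length at most $\varepsilon$. Delay primal entrances, extending them by zero. Advance dual entrances. Delay exits of both kinds and then renormalize them. These operations preserve feasibility, and levels and values converge as $\varepsilon\to0$. □

By Lemma 2.2(i), any sequence of feasible primal policies with $T\to\infty$ has a subsequence that converges weak* on bounded intervals to an entrance. Along it, $z$ and $g$ converge pointwise. We call this entrance an *initial limit*. The same applies to dual policies bounded by $Ce^t$, which by Lemma 2.2(iii) include some optimal ones.

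**Lemma 4.5.** *We have $\limsup e^{-T}V(T)\le\alpha\beta$ and $\liminf e^{-T}V(T)\ge\alpha^*\beta^*$. Initial limits of optimal policies have positive level.*

*Proof.* Suppose that optimal primal policies have an initial limit of level $\gamma\le\alpha$, and let $\varepsilon>0$. By Lemma 4.3, there is a fixed $t_1$ such that their stocks eventually satisfy $z(t_1)\le(\gamma+\varepsilon)e^{t_1}Ku$.

Replace each policy on $(-\infty,t_1)$ by $(\gamma+\varepsilon)e^tu$. After a shift by $T$, the result is $(\gamma+\varepsilon)e^T$ times an exit. Hence $V(T)\le(\gamma+\varepsilon)\beta e^T+O(1)$. This proves the first bound, and $\gamma>0$ follows from Lemma 2.2(ii).

In the dual, $\gamma\ge\alpha^*\ge c^\top u>0$, and eventually $z(t_1)\ge(\gamma-\varepsilon)e^{t_1}K^\top p$. The same replacement gives $V(T)\ge(\gamma-\varepsilon)\beta^*e^T-O(1)$. □

### 4.2 Construction of Polynomial Policies

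Put

$$D=\theta-T/2,\qquad s_T=(T-2\theta)/(4T)^{1/3}.$$

**Proposition 4.6.** *Let $T\to\infty$.*

*(i) If $s_T\to s\in[-\infty,\infty)$, then $\liminf e^{-T}V_\theta\ge\alpha\,c^\top u\,\Lambda(s)$. If $s=-\infty$, then also $\limsup e^{-T}V_\theta^*\le\alpha^*a^\top p$.*

*(ii) If $D/\sqrt T\to\infty$, then $\liminf e^{-T}V_\theta\ge\alpha\beta$ and $\limsup e^{-T}V^*_\theta\le\alpha^*\beta^*$.*

*Proof. Step 1: a scalar polynomial.* Put $N=\theta$ in case (i) and $N=\lceil T/2+\sqrt T\rceil$ in case (ii). In the primal, let $Z$ be the extremal polynomial of Lemma 3.1 for $h=T$. Then $G=e^{-t}Z$ decreases from $1$ to $\mu_N(T)$.

Lemma 3.1 applied on $[t,T]$ gives $G(t)\ge\mu_N(T)/\mu_N(T-t)$. By Proposition 3.2, $G\to1$ uniformly on bounded intervals, and $G$ stays bounded away from zero on $[0,T]$. In case (ii), $G\to1$ uniformly on $[0,T]$.

In the dual, take $Z$ from Lemma 3.6. Then $G$ increases from $1$ to $1+o(1)$.

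*Step 2: an almost feasible policy.* Fix a continuous entrance $\gamma e^tu+\phi(t)$ and a continuous exit $e^t(u+\psi(-t))$, where $\phi$ and $\psi$ vanish on $[L,\infty)$. In case (i) take $\psi=0$. Put

$$\hat x(t)=\phi(t)+\gamma Z(t)\big(u+\psi(T-t)\big),$$

and define $\hat y$ in the same way. On $[0,L]$, $\hat x$ converges uniformly to the entrance, so it violates the constraints by $o(1)$. Beyond $L$ it is nonnegative.

For $L\le t\le T-L$, and up to $T$ in case (i), the inequality $\int_0^tZ\ge Z(t)-1$ gives

$$S\hat x(t)\ge r_0+\gamma(Ku-Bu)Z(t),\qquad r_0=a+K\int_0^L\phi-\gamma Ku .$$

Feasibility of the entrance at time $L$ means $r_0+\gamma(Ku-Bu)e^L\ge0$. By Step 1, $Z(t)\ge e^L-o(1)$ uniformly on $[L,T]$. So the violation is again $o(1)$.

In the dual, $\int_0^tZ\le Z(t)-1$ gives $S^*\hat y\ge r_0^*+\gamma(B^\top p-K^\top p)Z$, with $r_0^*=\gamma K^\top p-c-K^\top\int_0^L\phi$. The conclusion is the same.

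In case (ii), the slack on $[T-L,T]$, divided by $e^T$ and shifted by $T$, converges uniformly to $\gamma$ times the slack of the exit. The violation there is $o(e^T)$.

*Step 3: polynomial approximation.* Let $f$ be continuous with compact support in $[0,\infty)$, and let $d/\sqrt T\to\infty$. Then $f$ can be approximated on $[0,T]$ by polynomials of degree $d$ with uniform error $o(1)$. Indeed, the modulus of continuity of $\vartheta\mapsto f(T\sin^2(\vartheta/2))$ at $1/d$ tends to zero, so Jackson's theorem applies. Let $\Phi$ be such an approximation of $\phi$, of degree $\theta$.

In case (i) put $E=\Psi=0$. In case (ii) put $d=\lfloor(\theta-N)/3\rfloor$ and

$$E(\tau)=\frac1{(1+\tau)^2}\left(1-\frac{\mathcal T_d(1-2\tau/T)}{\mathcal T_d(1+2/T)}\right)^2,$$

where $\mathcal T_d$ is the Chebyshev polynomial. The bracket vanishes at $\tau=-1$, so $E$ is a polynomial of degree $2d-2$. Since $\mathcal T_d(1+2/T)\ge1+2d^2/T\to\infty$, we have $(1+\tau)^2E(\tau)\to1$ uniformly on $[0,T]$. Let $\Psi$ be $E$ times an approximation of $(1+\tau)^2\psi(\tau)$ of degree $d$. Then $|\Psi-\psi|\le o(1)E$ on $[0,T]$.

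Replacing $\phi,\psi$ by $\Phi,\Psi$ turns $\hat x$ into a polynomial $\tilde x$ of degree $\theta$. Put

$$w_0(t)=Z(t)E(T-t),\qquad w(t)=1+t+w_0(t).$$

In case (ii), $w_0$ is uniformly comparable to $e^t(1+T-t)^{-2}$. In both cases, therefore,

$$\int_0^tw_0\le Cw_0(t),\qquad w(t)\le C\Big(1+t+\int_0^tw_0\Big). \tag{4.2}$$

Step 2 and the first of these inequalities give, uniformly on $[0,T]$,

$$\tilde x\ge-o(1)\,w\mathbf 1,\qquad S\tilde x\ge-o(1)\,w\mathbf 1. \tag{4.3}$$

The objective values of $\tilde x$ and $\hat x$ differ by $o(e^T)$. The same statements hold for $\tilde y$.

*Step 4: restoring feasibility.* We construct a policy $x^\circ$ of degree $\theta$ such that $x^\circ$ and $Sx^\circ$ are both at least $w\mathbf 1/C$. Put

$$Y(t)=1+Z(t)\int_t^TE(T-r)\,dr .$$

For large $T$ we have $Y\ge0$, $Y(0)\le3$ and $Y-Y'\ge1+w_0$. Hence

$$S(\varepsilon_1Yu)\ge a+\varepsilon_1Ku\Big(-3+t+\int_0^tw_0\Big).$$

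For a small fixed $\varepsilon_1>0$, this is at least $w\mathbf 1/C$ by (4.2). Take $x^\circ=\varepsilon_1Yu+\varepsilon_2w\mathbf 1$ with a sufficiently small fixed $\varepsilon_2>0$.

In the dual, put

$$Y(t)=Z(t)\Big(3+\int_0^tE(T-r)\,dr\Big)-2-t .$$

Then $Y(0)=1$, $Y\ge0$ and $Y'-Y\ge w$, so $Y-\int_0^tY\ge1+\int_0^tw$. For a large fixed $C_1$, the policy $y^\circ=C_1Yp+w\mathbf 1$ satisfies

$$S^*y^\circ\ge C_1B^\top p\Big(1+\int_0^tw\Big)-c-K^\top\mathbf 1\int_0^tw\ge w\mathbf 1/C .$$

Its cost is $O(e^T)$.

By (4.3), for each fixed $\varepsilon\in(0,1)$ the policies $(1-\varepsilon)\tilde x+\varepsilon x^\circ$ and $(1-\varepsilon)\tilde y+\varepsilon y^\circ$ are feasible for large $T$. It remains to evaluate the objectives of $\hat x$ and $\hat y$, divided by $e^T$. In case (i), the first is at least $\gamma c^\top u\,\mu_N(T)-o(1)$, and the second tends to $\gamma a^\top p$. In case (ii), each tends to the level of the entrance times the value of the exit. Let $\varepsilon\to0$ and apply Lemma 4.4. □

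Combining part (ii) with Lemma 4.5 and $V_\theta\le V\le V^*_\theta$, we obtain

$$e^{-T}V(T)\to\alpha\beta=\alpha^*\beta^*. \tag{4.4}$$

### 4.3 The Limit Theorem

**Theorem 4.7** (Long-Horizon Limits)**.** *Let (A1) and (A2) hold, and let $T\to\infty$.*

*(i) If $s_T\to s\in(-\infty,\infty]$, then $V_\theta/V\to\kappa\Lambda(s)$.*

*(ii) If $D/T^{1/3}\to\infty$ and $D/\sqrt T\to0$, then $V_\theta/V\to\kappa$ and $V_\theta^*/V\to\kappa^*$.*

*(iii) If $D/\sqrt T\to\infty$, then $V_\theta/V\to1$ and $V^*_\theta/V\to1$.*

*(iv) If $D/\sqrt T$ is bounded above, then $V_\theta/V\to1$ implies $\kappa=1$, and $V_\theta^*/V\to1$ implies $\kappa^*=1$.*

*Proof.* Proposition 4.6 and (4.4) give (iii) and one inequality in each of the limits in (i) and (ii). For the remaining claims, take polynomial policies whose objective is within $1$ of $V_\theta$ or $V^*_\theta$. We pass to subsequences as needed. In all the dual cases considered the cost is $O(e^T)$, so $\eta$ is uniformly bounded by Lemma 2.2.

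*Terminal limits.* Put $N=\max\{\theta+1,\lceil T/2\rceil\}$. We may assume $(N-T/2)/\sqrt T\to\sigma\in[0,\infty)$, with $\sigma=0$ in (i) and (ii). Apply Lemma 3.3, with $h=T$, to the components of $e^t\eta$.

For complex $\tau$ with $|\tau|\le T^{1/3}$, write $\tau=T\sinh^2(v/2)$ with $\operatorname{Re}v\ge0$ and $|v|\le3\sqrt{|\tau|/T}$. Then $T|\sinh v-v|\le C$, and hence

$$|\eta(T+\tau)|\le C\exp\big(3(\sigma+o(1))\sqrt{|\tau|}\big).$$

By Montel's theorem, $\eta(T+\cdot)$ converges locally uniformly, with its derivatives, to an entire function $\bar\eta$. This function has order at most $1/2$ and is bounded on $(-\infty,0]$. The primal objective divided by $e^T$ tends to $c^\top\bar\eta(0)$, and $g(T)\to p^\top K\bar\eta(0)$.

*Bounds on the terminal level.* In the primal, Lemma 3.1 gives $g(T)\le\mu_{\theta+1}(T-t_1)\,g(t_1)$ for every fixed $t_1$. Pass to an initial limit and then let $t_1\to\infty$. By Proposition 3.2,

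$$\lim g(T)\le\alpha\Lambda(s)\quad\text{if } s_T\to s,\qquad\text{and}\qquad \lim g(T)\le\alpha\quad\text{in all cases.} \tag{4.5}$$

In the dual, let $\tilde g$ be the level of the truncated policy from Lemma 2.2(iii). Then $g(T)\ge\tilde g(T)\ge\tilde g(t_1)$, and in the same way

$$\lim g(T)\ge\alpha^*. \tag{4.6}$$

*Proof of (i) and (ii).* Here $\sigma=0$, so $\bar\eta$ is constant by Liouville's theorem. Primal feasibility gives $\bar\eta\ge0$ and $K\bar\eta\ge B\bar\eta$. The nonnegative numbers $p^\top(K\bar\eta-B\bar\eta)$ and $(B^\top p-K^\top p)^\top\bar\eta$ sum to zero. So $\bar\eta$ solves (4.1), and Lemma 4.2 gives $\bar\eta=u\lim g(T)$.

By (4.5), $\lim e^{-T}V_\theta\le\alpha\Lambda(s)\,c^\top u$, with $s=-\infty$ in (ii). In the dual case of (ii), the same argument and (4.6) give $\lim e^{-T}V_\theta^*\ge\alpha^*a^\top p$. Now divide by (4.4).

*Proof of (iv).* Suppose $V_\theta/V\to1$. Pair the polynomial policies with optimal dual policies bounded by $Ce^t$, and let $y$ be an initial limit of the latter. The left side of (2.2) is $o(e^T)$, and all terms on the right are nonnegative.

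Divide (2.2) by $e^T$, replace $t$ by $T-t$, and restrict the integral to a bounded interval. The primal factors converge uniformly, and the dual factors converge weak*. With $\bar\xi=\bar\eta+\bar\eta'$, we obtain

$$y_i(t)\,(K\bar\eta-B\bar\xi)_i(-t)=0,\qquad (S^*y)_j(t)\,\bar\xi_j(-t)=0$$

for all $i,j$ and almost all $t\ge0$.

By Lemmas 4.5 and 4.3, each of the functions $y_i$ $(i\in\mathcal I)$ and $(S^*y)_j$ $(j\notin\mathcal J)$ is nonzero on a set of positive measure. The entire functions that multiply them must therefore vanish identically. Thus $\bar\eta$ solves (4.1), and Lemma 4.2 gives $\bar\eta=u\lim g(T)$. By (4.4) and (4.5), $\alpha\beta\le\alpha c^\top u$, so $\kappa=1$.

If $V_\theta^*/V\to1$, pair the dual polynomials with optimal primal policies instead. Their initial limit also has positive level by Lemma 4.5. The same argument gives $\bar\eta=p\lim g(T)$. Then (4.4) and (4.6) give $\alpha^*\beta^*\ge\alpha^*a^\top p$, so $\kappa^*=1$. □

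**Corollary 4.8.** *Under (A1) and (A2), the relative gap $(V^*_\theta-V_\theta)/V$ tends to zero as $T\to\infty$ if and only if*

$$\frac{\theta-T/2}{T^{1/2}}\to\infty\quad\text{when }\kappa<\kappa^*,\qquad\qquad\frac{\theta-T/2}{T^{1/3}}\to\infty\quad\text{when }\kappa=\kappa^*=1 .$$

*Proof.* For $\kappa<\kappa^*$, apply parts (iii) and (iv) of Theorem 4.7 along subsequences. For $\kappa=\kappa^*=1$, sufficiency follows from Proposition 4.6(i) and (4.4). Necessity follows from Theorem 4.7(i), since $\Lambda(s)<1$ for $s>-\infty$. □

## 5 Piecewise Polynomial Decision Rules

Now allow breakpoints $0=t_0<\dots<t_k=T$ and a degree $\theta_l$ on the $l$th interval, with jumps permitted. Each component of the policy then has $\sum_l(\theta_l+1)$ coefficients. Bampou and Kuhn [2, Remark 5.2] suggest choosing breakpoints and degrees adaptively. The following limits apply to every such choice.

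**Theorem 5.1.** *Let (A1) hold.*

*(i) A feasible dual policy with these breakpoints and degrees exists if and only if $t_l-t_{l-1}<\ell_{\theta_l}$ for all $l$. In that case $\sum_l(\theta_l+1)>T/2$.*

*(ii) Fix $\theta$, and let $T\to\infty$ with $k=o(T^{1+1/(\theta+1)})$. Then feasible primal policies with $k$ pieces of degree $\theta$ have objective value $o(V(T))$, uniformly in the breakpoints.*

*Proof.* (i) As in Theorem 3.5, feasibility is equivalent to the existence of a continuous positive function $Z$ with $Z'\ge Z$ that is a polynomial of degree $\theta_l+1$ on the $l$th interval. The inequality is invariant under shifts and positive scaling. So the pieces can be chosen separately, and Theorem 3.5 applies to each.

(ii) Put $N=\theta+1$. Let $Z$ have degree $N$, with $Z(0)=1$ and $q=Z-Z'\ge0$ on $[0,h]$, where $h\le1$. By (3.1) and the equivalence of norms on polynomials of degree $N$,

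$$1=\sum_{j\le N}q^{(j)}(0)\le Ch^{-N-1}\int_0^hq .$$

Hence $e^{-h}Z(h)=1-\int_0^hqe^{-t}\le\exp(-h^{N+1}/C)$.

Cut $[0,T/2]$ at the breakpoints and at the integers. For $T\ge2$ this gives at most $k+T$ intervals, of lengths $h_l\le1$. Apply the last estimate to $p^\top z$ on each of them. By Hölder's inequality,

$$g(T/2)\le g(0)\exp\Big(-\frac1C\sum_lh_l^{N+1}\Big)\le g(0)\exp\Big(-\frac{(T/2)^{N+1}}{C(k+T)^N}\Big)\to0 .$$

By Lemma 2.2(i), the objective is at most $C(e^{T/2}+g(T/2)e^T)=o(e^T)$. □

Under (A1) and (A2), a single polynomial thus certifies near-optimality with $(1/2+o(1))T$ coefficients per component. No piecewise polynomial gives even a finite dual bound with $T/2$ or fewer. Piecewise constant policies need at least of the order of $T^2$ coefficients to attain a fixed fraction of the optimal value.

## 6 Examples

### 6.1 Dynamic Leontief Models

Consider the model of [2, Section 6.2], with consumption matrix $A$, capital matrix $B_0$ and positive initial stocks and values. Taking the net output $(I-A)x$ as the policy gives $\mathrm{CLP}(T)$ with $K=I$ and $B=B_0(I-A)^{-1}$.

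If $B$ is irreducible and nonzero, (A1) holds with the Perron vectors, and $1/\lambda$ is the spectral radius of $B$. Condition (A2) then says that no other nonzero eigenvalue $\zeta$ of $B$ has $\operatorname{Re}(1/\zeta)=\lambda$. Two static linear programs give sufficient conditions for the plateaus to be inexact.

**Proposition 6.1.** *Let (A1) hold, with $\lambda=1$. If $\bar x\ge0$ satisfies $B\bar x\le Ku$ and $c^\top\bar x>c^\top u$, then $\kappa<1$. If $\bar y\ge0$ satisfies $B^\top\bar y\ge K^\top p$ and $a^\top\bar y<a^\top p$, then $\kappa^*>1$.*

*Proof.* Follow $e^tu$ until time $-h$, and use $e^{-h}\bar x$ afterwards. This is an exit of value $e^{-h}(c^\top u+hc^\top\bar x)$, which exceeds $c^\top u$ for small $h$.

In the dual, switch from $e^tp$ to $\bar y+Chp$ at time $-h$. Since $B^\top p>0$, this is a dual exit if $C$ is large and $h$ is small. Its value is $a^\top p+h(a^\top\bar y-a^\top p)+O(h^2)$. □

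For instance, let

$$K=I,\qquad B=\tfrac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad a=c=(3,1)^\top .$$

Then $\lambda=1$, $u=\mathbf 1$, $p=\mathbf 1/2$ and $\Delta(\zeta)=(\zeta-1)(\zeta/3-1)$, so (A2) holds. The vectors $\bar x=(3/2,0)^\top$ and $\bar y=(0,3/2)^\top$ show that $\kappa<1<\kappa^*$. Both transitions therefore occur already in a two-sector economy.

### 6.2 A Resonant Economy

The nonresonance requirement in (A2) cannot be dropped. Let $m=n=3$, $K=I$ and $\omega\ge3$. Let $B$ fix $\mathbf 1$ and act on the plane $\mathbf 1^\perp\cong\mathbb C$ as multiplication by $1/(1+i\omega)$. Then $B$ has positive entries, $\lambda=1$ and $p=\mathbf 1/3$, and $B^{-1}-I$ is skew-symmetric.

Take $c=\mathbf 1$ and $a=\mathbf 1+\varepsilon(2,-1,-1)^\top$. For small $\varepsilon>0$, the stock $z^\circ=e^{tB^{-1}}a$ comes from a positive policy with zero slack. Every feasible policy has objective $3(e^Tg(T)-1)$, so this policy is optimal by (2.1).

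If $V_\theta/V\to1$, then (2.1) gives $\int_0^Te^{-t}|Sx|\,dt\to0$ for near-optimal polynomial policies. Since $z'=B^{-1}(z-Sx)$, variation of constants shows that $e^{-t}(z-z^\circ)\to0$ uniformly. Consequently,

$$e^{-t}\big(z_1(t)-p^\top z(t)\big)=2\varepsilon\cos\omega t+o(1)\quad\text{uniformly on }[0,T].$$

The polynomial in brackets has degree $\theta+1$ and at least $\lfloor\omega T/\pi\rfloor$ zeros. Thus $\theta\ge\omega T/\pi-2$, which can exceed $\lambda T/2$ by an arbitrarily large factor.
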